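# The Price of Centered Excitation in Linear System Identification: A Sharp Square Law

Claude

*Autonomous unpublished manuscript*

**Abstract.** The best centered excitation of a stable linear system is found by a semidefinite program, whose value $J_{\rm c}$ is the information gained per sample. We show that this value also limits the information $J_{\rm all}$ available to all causal inputs of the same power, including periodic and feedback inputs: $J_{\rm all}\le\kappa J_{\rm c}^2+2J_{\rm c}$. The constant $\kappa$ is explicit, does not involve the system matrix, and is at most the number of inputs. It is the best possible for every control matrix and every power budget. Under single-input or isotropic actuation, we prove the sharp law $J_{\rm all}\le J_{\rm c}^2$ in every dimension.

## I. Introduction

Linear system identification seeks the unknown matrix $A\in\mathbb R^{n\times n}$ in
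$$x_{t+1}=Ax_t+Bu_t+w_t,\qquad x_0=0,\tag{1}$$
given the control matrix $B$ and one trajectory. For estimation in the spectral norm, the number of samples needed is inversely proportional to the minimum eigenvalue of the average state covariance [2], [3]. Input design therefore amounts to maximizing this eigenvalue under a power budget $\bar u$.

Ito and Proutiere [1] treat this problem for *centered* inputs, whose conditional mean given the past is zero. The optimal value $J_{\rm c}$ is then given by a small semidefinite program (SDP), and their algorithm attains the corresponding sample complexity. Their lower bounds, however, concern only other centered algorithms. A general input can resonate with the system or amplify the noise through feedback, and so reach a larger value $J_{\rm all}$. We call $J_{\rm all}/J_{\rm c}$ the *price of centering*.

Does the value of the centered SDP, by itself, limit what any other experiment can achieve? This is not evident, because resonance is governed by the slowest modes, whereas $J_{\rm c}$ measures the least excited direction. We show that it does, and we determine the limit.

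- For every stable $A$, we prove $J_{\rm all}\le\kappa J_{\rm c}^2+2J_{\rm c}$ with an explicit $\kappa=\kappa(B,\bar u)$ (Theorem 3).
- For every $(B,\bar u)$, the constant $\kappa$ is optimal (Theorem 6).
- For $B=I$, the worst case over $(A,\bar u)$ is exactly $J_{\rm c}^2$. For every $B$ of rank $r<n$, it is exactly $J_{\rm c}+rJ_{\rm c}(J_{\rm c}-1)$ (Proposition 7).

*Related work:* The closest result is due to Wagenmaker and Jamieson [2, Sec. 2.2]. They consider $B=I$, large power, and positive semidefinite $A$ with eigenvalues $a_i$. In that case, periodic inputs attain order $\bar u/\sum_i(1-a_i)^2$ and optimal noise attains order $\bar u/\sum_i(1-a_i)$. This shows that the price is unbounded, and it exhibits a quadratic gain for decoupled modes. Periodic designs for other objectives appear in [4]. The work [5] compares oracle design with isotropic noise for a finite hypothesis class. Estimates relating the stability radius to the Lyapunov equation [6] control resonance through the *largest* eigenvalue of a Gramian. We know of no earlier bound on $J_{\rm all}$ in which a general $A$ enters only through $J_{\rm c}$.

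Two classical ideas enter our proofs. Lemma 9 is the energy balance behind all-pass completions [7]. The determinant step in Lemma 10 is a finite-horizon form of the entropy bound in $H_\infty$ control [8].

*Notation:* We write $\|\cdot\|$ for the Euclidean and spectral norms and $\preceq$ for the semidefinite order. A matrix is stable if its spectral radius is less than one. We set $\mathcal U:=\{U\succeq0:\operatorname{tr}U\le\bar u\}$ in the input space and $\mathcal M:=\{M\succeq0:\operatorname{tr}M=1\}$ in the state space.

## II. Upper Bounds on the Price of Centering

### A. Problem Setting

Throughout, $A$ is stable, $B\ne0$, and $\bar u>0$. The noise is i.i.d. with mean zero and covariance $I$. A policy chooses a square-integrable $u_t$ from past observations and private randomness, so $w_t$ is independent of $\{x_s,u_s\}_{s\le t}$. Policies may be nonlinear and may use knowledge of $A$. For a horizon $T$, put
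$$\bar\Sigma:=\frac1T\sum_{t=1}^{T}\mathbb E[x_tx_t^\top],\qquad \bar U:=\frac1T\sum_{t=0}^{T-1}\mathbb E[u_tu_t^\top].$$
Let $P(U)\succeq I$ be the solution of $P=APA^\top+I+BUB^\top$. In the notation of [1], $P(U)=\Gamma_\infty(A)+\Xi_\infty(A,U)$.

**Definition 1 (Design values).** Let
$$J_{\rm c}:=\max_{U\in\mathcal U}\lambda_{\min}(P(U)),\qquad J_{\rm all}:=\sup\lambda_{\min}(\bar\Sigma),$$
where the supremum is over all horizons and policies with $\bar U\in\mathcal U$. ♢

A centered policy satisfies $\bar\Sigma\preceq A\bar\Sigma A^\top+I+B\bar UB^\top$, and hence $\bar\Sigma\preceq P(\bar U)$. Centered i.i.d. inputs give equality as $T\to\infty$. Thus $J_{\rm c}$ is the same supremum restricted to centered policies, and $1\le J_{\rm c}\le J_{\rm all}$.

### B. Square Laws

We first compare an arbitrary input with white noise of the same covariance. The proof is in Appendix A.

**Proposition 2 (Matrix square law).** For any policy and horizon, let $P:=P(\bar U)$ and $r:=\operatorname{rank}B$. Then
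$$\bar\Sigma\preceq P+rP(P-I).\tag{2}$$
Consequently, $J_{\rm all}\le J_{\rm c}+rJ_{\rm c}(J_{\rm c}-1)$. ♢

For a single input, (2) reads $\bar\Sigma\preceq P^2$. As a matrix inequality, it applies to every monotone design criterion.

For a given $(B,\bar u)$, the factor $r$ can be far too large. The correct constant is
$$\kappa:=\max_{W\succeq0,\,W\ne0}\frac{4\bar u\,\|W\|\operatorname{tr}(B^\top WB)}{\nu(W)^2},\qquad \nu(W):=\operatorname{tr}W+\bar u\|B^\top WB\|.\tag{3}$$
Our main result is proved in Appendix B.

**Theorem 3 (Square law for any $B$ and $\bar u$).** For every stable $A$,
$$J_{\rm all}\le\kappa J_{\rm c}^2+2J_{\rm c}.\tag{4}$$
♢

The price of centering is therefore at most $\kappa J_{\rm c}+2$, whatever the mixing time or non-normality of $A$. The following estimates, proved in Appendix C, describe the size of $\kappa$.

**Proposition 4.** Let $\beta_1\ge\dots\ge\beta_n$ be the eigenvalues of $\bar uBB^\top$, and let $h:=\max_k\min\{k,\beta_k\}$. Then
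$$\kappa\le\min\{\operatorname{rank}B,\ \beta_1/\beta_n,\ 4h\}.$$
If $\beta_n\le1$, then also $\kappa\ge4h/9$. ♢

So when some direction is weakly actuated, $\kappa$ behaves like the largest $k$ such that $k$ input channels have signal-to-noise ratio at least $k$. For isotropic actuation, $\kappa\le1$, and Appendix D removes the linear term.

**Theorem 5 (Isotropic actuation).** If $BB^\top$ is a multiple of $I$, then $J_{\rm all}\le J_{\rm c}^2$ for every stable $A$ and every $\bar u$. ♢

### C. Proof Sketch of Theorem 3

We use a centered design as a certificate against all other policies. By convex duality and a fixed-point argument, there is $U\in\mathcal U$ with
$$I+BUB^\top\succeq\alpha BB^\top+vM,\qquad \alpha v\ge\bar u/\kappa,$$
where $M\in\mathcal M$ is supported on the least excited eigenspace of $P(U)$ itself. Let $\ell\le J_{\rm c}$ be the corresponding eigenvalue.

Take $x^\top P(U)^{-1}x$ as a stored energy. The term $\alpha BB^\top$ ensures that the input supplies at most $\bar u/\alpha$ per step. The term $vM$ forces a dissipation of at least $v\,x^\top Mx/\ell^2$. Balancing the two gives $\kappa\ell^2$.

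The remaining difficulty is that feedback can correlate the input with past noise in all $n$ directions. A determinant inequality shows that the noise, including this effect, adds at most $2\ell$.

## III. Tightness and Sample Complexity

The constant $\kappa$ cannot be lowered for any $(B,\bar u)$, even if only open-loop inputs are allowed. The construction is in Appendix E.

**Theorem 6 (Optimality of $\kappa$).** For every $(B,\bar u)$, there are constants $j_0$ and $C_0$ with the following property. For each $j\ge j_0$, there are a stable $A$ with $J_{\rm c}\le j$ and a deterministic input of period $n$ and average power $\bar u$ such that
$$\lim_{T\to\infty}\lambda_{\min}(\bar\Sigma)\ge\kappa j^2-C_0j.$$
Together with (4), this gives
$$\sup\{J_{\rm all}:A\text{ stable},\ J_{\rm c}\le j\}=\kappa j^2+O(j).$$
♢

Proposition 2 and Theorem 5 are tight at every level $j$, as shown in Appendix F.

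**Proposition 7 (Exact worst cases).** Fix $B$ and $j>1$. The supremum of $J_{\rm all}$ over all $(A,\bar u)$ with $J_{\rm c}\le j$ equals $j^2$ if $BB^\top$ is a multiple of $I$. It equals $j+rj(j-1)$ if $r=\operatorname{rank}B<n$. ♢

Standard arguments translate these results into sample complexity (Appendix G). As in [1], [3], the sample complexity of an algorithm at $A$ is the least $\tau$ such that
$$\mathbb P_{A'}(\|\widehat A_t-A'\|\le\varepsilon)\ge1-\delta\quad\text{whenever } t\ge\tau\text{ and }\|A'-A\|\le6\sqrt2\,\varepsilon.$$
Let $\tau_{\rm all}$ be its minimum over algorithms with $\mathbb E_A\|u_t\|^2\le\bar u$ for all $t$. Let $\tau_{\rm c}$ be the minimum over those that are also centered.

**Corollary 8.** Suppose that $w_t\sim\mathcal N(0,I)$ and $\delta\le e^{-n}/9$. There is a universal constant $C$ such that, for every stable $A$,
$$\limsup_{\varepsilon\to0}\ \tau_{\rm c}/\tau_{\rm all}\le C(\kappa J_{\rm c}+2).$$
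For the systems of Theorem 6, $\liminf_{\varepsilon\to0}\tau_{\rm c}/\tau_{\rm all}\ge(\kappa j-C_0)/C$. ♢

## IV. Numerical Example

Take $n=4$, $B=I$, $A=\sqrt{0.8}\,I$, and $\bar u=3.2$. The covariance $U=0.8I$ is optimal among centered designs and gives $J_{\rm c}=1.8/0.2=9$.

Under the feedback $u_t=Ax_t/9$, the squared closed-loop pole is $80/81$. The stationary covariance is $81I$, and the stationary input power is exactly $3.2$. By Theorem 5, no policy does better, so $J_{\rm all}=81=J_{\rm c}^2$.

With $B=I$, no system with $J_{\rm c}\le9$ can exceed $81$. If one of the four actuators is removed, Proposition 7 shows that this worst case rises to $225$.

## V. Conclusion

The centered SDP of [1] bounds the performance of every causal experiment. The gain from leaving the centered class is at most quadratic, and (3) is the exact leading constant for each control matrix and power budget. These bounds describe the worst case over $A$, and a particular system may have a much smaller gap. We have not determined the linear term in Theorem 6 for general $(B,\bar u)$, and we have not treated unstable systems.

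## Appendix A. Proof of Proposition 2

We write $(a;b)$ for vertical stacking.

**Lemma 9 (Energy inequality).** Suppose that $P=APA^\top+LL^\top\succ0$ and $K^\top(I-L^\top P^{-1}L)K\preceq I$. For any $x$ and $\zeta$, set $x_+:=Ax+L\zeta$ and $y:=K^\top(L^\top P^{-1}x_+-\zeta)$. Then
$$\|y\|^2+x_+^\top P^{-1}x_+\le x^\top P^{-1}x+\|\zeta\|^2.\tag{5}$$
In particular, starting from $x_0=0$, the linear map $(\zeta_t)_{t<T}\mapsto(y_t)_{t<T}$ is a contraction. ♢

*Proof.* The matrix $G:=P^{-1/2}[AP^{1/2},\,L]$ has orthonormal rows, so $\Pi:=I-G^\top G$ is an orthogonal projection. Put $\chi:=(P^{-1/2}x;\zeta)$ and $\tilde K:=(0;K)$. Then $G\chi=P^{-1/2}x_+$ and $y=-\tilde K^\top\Pi\chi$. The hypothesis on $K$ says that $\|\Pi\tilde K\|\le1$. Hence
$$\|y\|^2\le\|\Pi\chi\|^2=\|\chi\|^2-\|G\chi\|^2,$$
which is (5). Summing over time gives the last claim. ∎

Write $B\bar UB^\top=CC^\top$, where $C$ has full column rank $r'\le r$. Almost surely $Bu_t$ lies in the range of $C$. Thus $Bu_t=C\xi_t$, where $\sum_{t<T}\mathbb E\|\xi_t\|^2=Tr'$.

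Let $m$ be any vector with $m^\top(P^2-P)m\le1$. Lemma 9 applies with $L=[C,\,I]$, $\zeta_t=(\xi_t;w_t)$ and $K=(0;Pm)$. Its output is $y_t=m^\top(x_{t+1}-Pw_t)$.

Stacking over time, $y=H_1\xi+H_2w$, where $[H_1,\,H_2]$ is a deterministic contraction with $T$ rows. Let $\Pi_2$ be the orthogonal projection onto the row space of $H_2$, which has dimension at most $T$. Since $y=H_1\xi+H_2\Pi_2w$,
$$\mathbb E\|y\|^2\le\mathbb E\|\xi\|^2+\mathbb E\|\Pi_2w\|^2\le T(r+1).$$
Causality gives $\mathbb E[x_{t+1}w_t^\top]=I$, so $\mathbb E\|y\|^2=T\,m^\top(\bar\Sigma-2P+P^2)m$. By homogeneity in $m$,
$$\bar\Sigma-2P+P^2\preceq(r+1)(P^2-P),$$
which is (2). For the second assertion, evaluate (2) at an eigenvector of $P$ for $\lambda_{\min}(P)\in[1,J_{\rm c}]$. ∎

## Appendix B. Proof of Theorem 3

The next lemma turns a centered design into a bound on every policy.

**Lemma 10 (Certificate).** Let $U\succeq0$ and $P:=P(U)$. Suppose that $I+BUB^\top=Q+V$, where $Q\succ0$, $0\ne V\succeq0$, and $PV=\ell V$ for a scalar $\ell$. Then the nonzero eigenvalues $v_1,\dots,v_k$ of $V$ are less than $\ell$. Moreover, for any policy and horizon, there is a matrix $0\preceq Z\prec I$ such that
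$$\lambda_{\min}(\bar\Sigma)\sum_i\frac{v_i}{\ell(\ell-v_i)}\le\operatorname{tr}(Q^{-1}B\bar UB^\top)+\operatorname{tr}(Q^{-1}Z),\tag{6}$$
$$\det(I-Z)\ge\prod_i(1-v_i/\ell),\tag{7}$$
$$Q^{-1/2}ZQ^{-1/2}\preceq(P-V)^{-1}.\tag{8}$$
♢

*Proof.* Since $P-V\succeq Q\succ0$, we have $v_i<\ell$. Write $V=CC^\top$ with $C^\top C=\Lambda:=\operatorname{diag}(v_i)$, so that $PC=\ell C$. Apply Lemma 9 with $L=[Q^{1/2},\,C]$, $\zeta_t=(\eta_t;\omega_t)$ and $K=(0;(I-\Lambda/\ell)^{-1/2})$. The output is
$$y_t=(I-\Lambda/\ell)^{-1/2}(C^\top x_{t+1}/\ell-\omega_t).$$
When $\omega_t=0$, we have $\|y_t\|^2=x_{t+1}^\top Hx_{t+1}$, where $H:=(P-V)^{-1}-P^{-1}\succeq0$. The trace of $H$ is the sum on the left of (6).

Stacking over time, $y=F\eta+S\omega$ with $FF^\top+SS^\top\preceq I$. The square matrix $S$ is block lower triangular, with diagonal blocks $-(I-\Lambda/\ell)^{1/2}$. Therefore
$$\det(I-F^\top F)=\det(I-FF^\top)\ge(\det S)^2=\prod_i(1-v_i/\ell)^T>0.\tag{9}$$

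By Cholesky factorization in reverse order, $I-F^\top F=R^\top R$ with $R$ lower triangular and invertible. Let $R_t$ be its $n\times n$ diagonal blocks, and define
$$Z_t:=I-R_t^\top R_t,\qquad Z:=\frac1T\sum_{t<T}Z_t.$$
Since $R$ is an invertible triangular contraction, $0\preceq Z_t\prec I$. Also $\prod_t\det(I-Z_t)=\det(I-F^\top F)$. Thus (7) follows from (9) and the concavity of $\log\det$.

To prove (8), fix $t$ and a vector $\xi$. Set $\omega=0$, $\eta_s=0$ for $s<t$, and $\eta_t=\xi$. Choose the later $\eta_s$ so that $(R\eta)_s=0$ for all $s>t$. Then $x_{t+1}=Q^{1/2}\xi$ and $\|R_t\xi\|^2=\|\eta\|^2-\|F\eta\|^2$. Summing (5) over $s>t$ gives
$$\xi^\top Z_t\xi=\|y_t\|^2+\sum_{s>t}\big(\|y_s\|^2-\|\eta_s\|^2\big)\le x_{t+1}^\top(H+P^{-1})x_{t+1}.$$
Averaging over $t$ yields (8).

Finally, the trajectory of (1) corresponds to $\omega=0$ and $\eta_t=Q^{-1/2}(Bu_t+w_t)$. Hence
$$\mathbb E\|\eta\|^2=T\operatorname{tr}(Q^{-1}B\bar UB^\top)+T\operatorname{tr}Q^{-1}.$$
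Because $R$ is lower triangular, $(R\eta)_t$ is the sum of $R_tQ^{-1/2}w_t$ and a term independent of $w_t$. Thus $\mathbb E\|R\eta\|^2\ge T\operatorname{tr}(Q^{-1}(I-Z))$. Substituting into
$$T\operatorname{tr}(H\bar\Sigma)=\mathbb E\|F\eta\|^2=\mathbb E\|\eta\|^2-\mathbb E\|R\eta\|^2$$
proves (6). ∎

We next find a design to which Lemma 10 can be applied.

**Lemma 11 (Equilibrium design).** There exist $U\in\mathcal U$, $M\in\mathcal M$ and $\alpha,v>0$ such that
$$I+BUB^\top\succeq\alpha BB^\top+vM,\qquad\alpha v\ge\bar u/\kappa,\tag{10}$$
and $P(U)M=\lambda_{\min}(P(U))\,M$. ♢

*Proof.* For $M\in\mathcal M$, let $\Phi(M)$ be the set of $U\in\mathcal U$ satisfying (10) for some $\alpha,v>0$. We first show that it is nonempty. The set
$$\mathcal K:=\{(\operatorname{tr}(B^\top WB),\ \operatorname{tr}(WM)):W\succeq0,\ \nu(W)\le1\}$$
is compact and convex, and it contains a point with both coordinates positive. Let $(p_*,q_*)$ maximize $pq$ over $(p,q)\in\mathcal K$. Since $\operatorname{tr}(WM)\le\|W\|$, definition (3) gives $p_*q_*\le\kappa/(4\bar u)$.

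Put $\alpha:=1/(2p_*)$ and $v:=1/(2q_*)$, so that $\alpha v\ge\bar u/\kappa$. First-order optimality gives $\alpha p+vq\le1$ on $\mathcal K$. By homogeneity, every $W\succeq0$ therefore satisfies
$$\operatorname{tr}\big(W(\alpha BB^\top+vM)\big)\le\nu(W)=\max_{U\in\mathcal U}\operatorname{tr}\big(W(I+BUB^\top)\big).$$
By the minimax theorem on $\mathcal U\times\mathcal M$, a single $U$ works for all $W$. This is (10).

The set $\Phi(M)$ is convex because $\{(\alpha,v):\alpha,v>0,\ \alpha v\ge\bar u/\kappa\}$ is convex. Taking traces in (10) bounds $\alpha$ and $v$ uniformly, so $\Phi$ has a closed graph.

The map $\Psi(U):=\arg\min_{M\in\mathcal M}\operatorname{tr}(MP(U))$ also has nonempty convex values and a closed graph. Kakutani's theorem gives a pair with $U\in\Phi(M)$ and $M\in\Psi(U)$. The second inclusion is the eigenvalue condition. ∎

*Proof of Theorem 3.* Take $U,M,\alpha,v$ from Lemma 11, and let $P:=P(U)$ and $\ell:=\lambda_{\min}(P)\le J_{\rm c}$. For $\theta\in(0,1)$, put
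$$V:=\theta vM,\qquad Q:=I+BUB^\top-V.$$
By (10), $Q\succeq(1-\theta)I$ and $Q\succeq\alpha BB^\top$. Hence Lemma 10 applies and $B^\top Q^{-1}B\preceq I/\alpha$. For $\bar U\in\mathcal U$, the first term on the right of (6) is at most $\bar u/\alpha$.

Let $d:=\sum_iv_i/(\ell-v_i)$, so that $d\ge\theta v/\ell$, and let $Y:=Q^{-1/2}ZQ^{-1/2}$. By (7) and (8), respectively,
$$\operatorname{tr}(QY)=\operatorname{tr}Z\le-\log\det(I-Z)\le d,\qquad \operatorname{tr}(VY)\le\operatorname{tr}\big(V(P-V)^{-1}\big)=d.$$
Since $I\preceq Q+V$, it follows that $\operatorname{tr}(Q^{-1}Z)=\operatorname{tr}Y\le2d$. Now (6) gives
$$\lambda_{\min}(\bar\Sigma)\le\frac{\bar u\ell}{\alpha d}+2\ell\le\frac{\kappa\ell^2}{\theta}+2\ell.$$
Letting $\theta\to1$ completes the proof. ∎

## Appendix C. Proof of Proposition 4

Put $G:=\bar uB^\top WB$. Since $\nu(W)^2\ge4\|G\|\operatorname{tr}W$, the ratio in (3) is at most
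$$\frac{\|W\|\operatorname{tr}G}{\|G\|\operatorname{tr}W}.$$
This is at most $\operatorname{rank}B$. It is also at most $\beta_1/\beta_n$, because $\operatorname{tr}G\le\beta_1\operatorname{tr}W$ and $\|G\|\ge\beta_n\|W\|$.

In an eigenbasis of $BB^\top$, we have $\operatorname{tr}G=\sum_i\beta_iW_{ii}$, and each term is at most $\|G\|$. At most $h$ of the $\beta_i$ exceed $h$. Hence $\operatorname{tr}G\le h\,\nu(W)$, which gives $\kappa\le4h$.

Now let $\beta_n\le1$, and let $k$ attain the maximum defining $h$. Take $W$ diagonal, with $W_{ii}=h/(k\beta_i)$ for $i\le k$ and zeros elsewhere, and then raise $W_{nn}$ to $1$. This matrix has $\|W\|=1$, $\operatorname{tr}W\le2$, $\|G\|\le1$ and $\operatorname{tr}G\ge h$. Thus $\kappa\ge4h/9$. ∎

## Appendix D. Proof of Theorem 5

Treating $Bu_t$ as the input and rescaling $\bar u$, we may assume $B=I$. Kakutani's theorem, applied to $U\mapsto\bar u\Psi(U)$, gives $U\succeq0$ with $\operatorname{tr}U=\bar u$ and $P(U)U=\ell U$, where $\ell=\lambda_{\min}(P(U))\le J_{\rm c}$.

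Let $\Pi$ be the orthogonal projection onto the range of $U$, and let $k$ be its rank. Apply Lemma 10 with
$$s:=\frac{\ell}{\ell+1},\qquad Q:=I-(1-s)\Pi,\qquad V:=U+(1-s)\Pi.$$
Then $\bar u=\sum_i(v_i-1+s)$ and $\operatorname{tr}(Q^{-1}\bar U)\le\bar u/s$.

Let $z_i$ be the diagonal entries of $Z$ in an orthonormal basis whose first $k$ vectors span the range of $U$. The inequality $\log x\le x-1$ gives
$$\frac{z_i}s\le\frac1s-1+\log\frac{s}{1-z_i}\quad(i\le k),\qquad z_i\le\log\frac1{1-z_i}\quad(i>k).$$
By Hadamard's inequality and (7), $\prod_{i\le n}(1-z_i)\ge\prod_{i\le k}(1-v_i/\ell)$. Summing the bounds above, we obtain
$$\operatorname{tr}(Q^{-1}Z)\le\sum_{i\le k}\Big(\frac1s-1+\log\frac{s\ell}{\ell-v_i}\Big)\le\sum_{i\le k}\Big(\frac1s-2+\frac{s\ell}{\ell-v_i}\Big).$$
The right side of (6) is therefore at most
$$\sum_i\Big(\frac{v_i}s-1+\frac{s\ell}{\ell-v_i}\Big)=\sum_i\Big(\frac{\ell v_i}{\ell-v_i}-\frac{(v_i-s)^2}{s(\ell-v_i)}\Big)\le\ell^2\sum_i\frac{v_i}{\ell(\ell-v_i)},$$
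where the equality uses $\ell(1-s)=s$. Hence $\lambda_{\min}(\bar\Sigma)\le\ell^2\le J_{\rm c}^2$. ∎

## Appendix E. Proof of Theorem 6

We build a system that almost conserves $x^\top Wx$ and loses energy mainly in one direction.

*The system.* Let $W_0$ attain (3), normalized so that $\|W_0\|=1$. Let $e$ be a unit vector with $W_0e=e$, and put $\gamma:=\operatorname{tr}(B^\top W_0B)>0$. For small $g>0$, define
$$W:=\frac{W_0+gI}{1+g},\qquad G:=W^{1/2}BB^\top W^{1/2},$$
$$a:=\frac{\det(I-gG)}{(1-g^2)^n},\qquad D:=(1-g^2)\big(I-(1-a)ee^\top\big).$$
Then $0\prec W\preceq I$, $We=e$, and $a=1-g\gamma+O(g^2)$. Also $\|D\|<1$ and $\det D=\det(I-gG)$. All implied constants depend only on $(B,\bar u)$.

Let $\mu_1,\dots,\mu_n$ be the singular values of $(I-gG)D^{-1}$, with orthonormal right singular vectors $f_1,\dots,f_n$, indexed modulo $n$. We have $\mu_t=1+O(g)$ and $\prod_{t=1}^n\mu_t=1$. Hence there is a positive $n$-periodic sequence with $s_{t+1}\mu_{t+1}=s_t$. Its scale $s_1$ is free, and $s_t=s_1(1+O(g))$.

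Put $z_t:=s_tD^{-1}f_t$. Each of the families $\{Dz_t\}_{t=1}^n$ and $\{(I-gG)z_{t+1}\}_{t=1}^n$ is orthogonal, with lengths $s_t$. So there is an orthogonal matrix $\Omega$ with
$$\Omega Dz_t=(I-gG)z_{t+1}\quad\text{for all }t.\tag{11}$$
Define $A:=W^{-1/2}\Omega DW^{1/2}$. It is stable because $\|D\|<1$.

*Periodic excitation.* Let $u_t:=gB^\top W^{1/2}z_{t+1}$. By (11), $\bar x_t:=W^{-1/2}z_t$ satisfies $\bar x_{t+1}=A\bar x_t+Bu_t$. With $\sigma:=s_1^2/n$,
$$\frac1n\sum_{t=1}^nz_tz_t^\top=\sigma(I+O(g)).$$
The average power is thus $g^2\gamma\sigma(1+O(g))$, and we choose $s_1$ so that it equals $\bar u$. Since $\mathbb Ex_t-\bar x_t\to0$ and $W\preceq I$,
$$\lim_{T\to\infty}\lambda_{\min}(\bar\Sigma)\ge\sigma(1-O(g))=\frac{\bar u}{g^2\gamma}(1-O(g)).\tag{12}$$
Horizons that are multiples of $n$ satisfy $\bar U\in\mathcal U$, so this also bounds $J_{\rm all}$ from below.

*Centered excitation.* We have $W-A^\top WA=W^{1/2}(I-D^2)W^{1/2}\succeq(1-a^2)ee^\top$. For $U\in\mathcal U$ and $P=P(U)$, it follows that
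$$(1-a^2)\,e^\top Pe\le\operatorname{tr}\big(W(P-APA^\top)\big)\le\nu(W).$$
Hence
$$J_{\rm c}\le j(g):=\frac{\nu(W)}{1-a^2}=\frac{\nu(W_0)}{2g\gamma}(1+O(g)).$$
Since $\kappa=4\bar u\gamma/\nu(W_0)^2$, the right side of (12) is $\kappa j(g)^2-O(j(g))$. The function $j(g)$ is continuous and tends to infinity as $g\to0$, so it takes every sufficiently large value. ∎

## Appendix F. Proof of Proposition 7

The upper bounds follow from Proposition 2 and Theorem 5. For the constructions, given $j>1$ and an integer $r\ge1$, define
$$\sigma:=j+rj(j-1),\qquad a:=\frac{\sqrt{\sigma(\sigma-1)}}{\sigma+rj}\in(0,1),\qquad p:=\frac{r(j-1)}{rj+1}.$$
Using $\sigma-1=(j-1)(rj+1)$ and $\sigma+rj=j(rj+1)$, we obtain
$$\frac{1+p}{1-a^2}=j,\qquad a\sqrt\sigma+\sqrt{rp}=\sqrt{\sigma-1}.\tag{13}$$
Both constructions use a stabilizing linear feedback. Starting from $x_0=0$, the state covariances then increase to their stationary value, so it suffices to check the stationary power.

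*Isotropic case.* Assume $B=I$ and use (13) with $r=1$. Take $A=aI$ and $\bar u=np$. Then $J_{\rm c}\le\max_{U\in\mathcal U}\operatorname{tr}P(U)/n=j$. The feedback $u_t=\sqrt{p/\sigma}\,x_t$ has stationary covariance $\sigma I=j^2I$ and power $\bar u$.

*Rank $r<n$.* After orthogonal changes of coordinates, input $i$ drives only state $i$, with gain $b_i>0$, for $1\le i\le r$. State $0$ and any remaining states are unactuated. For small $\epsilon>0$, put $z^{(0)}:=x^{(0)}$ and $z^{(i)}:=\epsilon x^{(i)}/b_i$. Define $A$ by the cycle
$$z^{(i)}_{t+1}=a_iz^{(i-1)}_t+\epsilon u^{(i)}_t+\frac{\epsilon}{b_i}w^{(i)}_t\quad(1\le i\le r),\qquad z^{(0)}_{t+1}=z^{(r)}_t+w^{(0)}_t,$$
where $a_1=a$ and $a_i=1$ for $i>1$. Give each remaining state a decoupled pole at $1-\epsilon$. This $A$ is stable.

Let $s_i:=a\sqrt\sigma+i\sqrt{p/r}$ for $0\le i\le r$, and apply the feedback
$$\epsilon u^{(i)}_t=a_i\Big(\frac{s_i}{s_{i-1}}-1\Big)z^{(i-1)}_t.$$
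By (13), the gain around the cycle is $\sqrt{1-1/\sigma}<1$. The stationary covariance is diagonal. As $\epsilon\to0$, the variances of $z^{(0)},\dots,z^{(r)}$ tend to $\sigma,s_1^2,\dots,s_r^2$, and the variance of every coordinate of $x$ other than $x^{(0)}$ diverges.

Take $\bar u$ to be the stationary power. Then $\epsilon^2\bar u\to p$ and $J_{\rm all}\ge\sigma-o(1)$. For any $U\in\mathcal U$, adding variances around the cycle gives
$$(1-a^2)P(U)_{00}\le1+\epsilon^2\bar u+O(\epsilon^2),$$
so $J_{\rm c}\le j+o(1)$. To finish, run the construction with $j'<j$, let $\epsilon\to0$, and then let $j'\to j$. ∎

## Appendix G. Proof of Corollary 8

*Lower bounds.* Any algorithm with sample complexity $\tau$ satisfies
$$\lambda_{\min}\Big(\sum_{t=1}^{\tau-1}\mathbb E_A[x_tx_t^\top]\Big)\ge\frac{1}{2\varepsilon^2}\log\frac1{3\delta}.$$
This is the first assertion of [1, Prop. 3], whose change-of-measure proof does not use centering. By Definition 1 and the remark after it,
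$$\tau_\bullet-1\ge\frac{\log(1/(3\delta))}{2\varepsilon^2J_\bullet},\qquad\bullet\in\{{\rm c},{\rm all}\}.\tag{14}$$

*Upper bounds.* Use either i.i.d. Gaussian inputs whose covariance attains $J_{\rm c}$, or the input of Theorem 6 with a uniformly random phase. Both satisfy $\mathbb E\|u_t\|^2\le\bar u$. Let $\Sigma:=\lim_T\bar\Sigma$ under $A$, and let $X_t:=\sum_{s<t}x_sx_s^\top$.

The powers of $A'$ decay geometrically, uniformly for $A'$ near $A$. By continuity and Chebyshev's inequality, there are a neighborhood of $A$ and a time $t_0$, both independent of $\varepsilon$, such that
$$\mathbb P_{A'}(t\Sigma/2\preceq X_t\preceq2t\Sigma)\ge1-\delta/2$$
for every $A'$ in the neighborhood and every $t\ge t_0$.

For a unit vector $m$, the self-normalized inequality [9, Thm. 1] gives, with probability at least $1-\delta'$,
$$\Big\|(t\Sigma+X_t)^{-1/2}\sum_{s<t}x_sw_s^\top m\Big\|^2\le\log\det\big(I+(t\Sigma)^{-1}X_t\big)+2\log\frac1{\delta'}.$$
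Take a union bound over a $1/2$-net of the unit sphere with at most $5^n$ points, using $\delta'=5^{-n}\delta/2$. The least-squares error is $\widehat A_t-A'=\sum_{s<t}w_sx_s^\top X_t^{-1}$, so with probability at least $1-\delta$,
$$\|\widehat A_t-A'\|^2\le\frac{C'(n+\log(1/\delta))}{t\,\lambda_{\min}(\Sigma)},$$
where $C'$ is universal.

Since $\delta\le e^{-n}/9$, we have $n+\log(1/\delta)\le4\log(1/(3\delta))$. For small $\varepsilon$, the sample complexity of this design is therefore at most a universal multiple of $\log(1/(3\delta))/(\varepsilon^2\lambda_{\min}(\Sigma))$.

Applying this bound to the centered design, together with (14) and Theorem 3, gives the first claim. Applying it to the periodic design, together with (14) and Theorem 6, gives the second. ∎
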